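# Optimal Coresets for Balanced and Uniformly Capacitated Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustering with uniform capacities, each of $k$ centers may serve at most a $1/K$ fraction of the data; $K=1$ is ordinary clustering and $K=k$ is balanced clustering. We determine, up to logarithmic factors, the optimal dimension-free coreset size for Euclidean $k$-median and $k$-means for all $k$, $K$ and accuracies $\varepsilon$. For balanced clustering the answer is $k/\varepsilon^2$. This is polynomially smaller than what is possible without constraints, and hence smaller than what any coreset preserving all capacities can achieve. Our first result is a sampling guarantee for arbitrary capacities, governed by how many centers can leave the data at small cost. Our second result is a lower bound that matches it for every uniform capacity. Together they show that, as the capacity is tightened, the optimal size first rises and then falls below its starting value.

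## 1 Introduction

Many uses of clustering require clusters of controlled size. Size constraints prevent degenerate $k$-means solutions [4], and equal sizes prevent collapse in clustering-based representation learning [2]. They also make the objective expensive, since evaluating one set of centers requires solving a transportation problem. It is therefore natural to replace the data by a *coreset*: a small weighted subset that preserves the cost of every set of centers within a factor $1\pm\varepsilon$.

Without constraints, the size of Euclidean coresets is well understood. Let the cost be the $z$-th power of the distance, with $z=1$ for $k$-median and $z=2$ for $k$-means. Then $\tilde O(k\varepsilon^{-2}\min\{k^{z/(z+2)},\varepsilon^{-z}\})$ points suffice in any dimension [6, 7, 12]. The optimal size was once conjectured to be $k/\varepsilon^2$ [6, 7]. Huang, Li and Wu [12] refuted this with a lower bound of $\Omega(k\varepsilon^{-z-2})$ for $\varepsilon=\Omega(k^{-1/(z+2)})$; see also [10].

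With capacities, the first dimension-free coresets had size depending on the number of data points [8]. Braverman et al. [5] removed this dependence, and Huang et al. [11] obtained $\tilde O(k^2\varepsilon^{-2z-2})$. Recent preprints analyze sampling through the dual of the assignment problem [18] and give optimal worst-case Euclidean bounds [19]. The standard definition in this line of work asks one coreset to preserve *all* capacity vectors. Such a coreset is also an unconstrained coreset, so it inherits the lower bound of [12]. In applications, however, the capacity is usually known in advance and is the same for all centers. To our knowledge, the optimal size for a given capacity has remained open, even for balanced clustering.

We settle this question for all $z\in[1,2]$. If each center may serve a $1/K$ fraction of the data, where $K\in[1,k]$ is real, then the optimal size is

$$
\tilde\Theta\left(\frac{K+(k-K)\,\tau^z}{\varepsilon^2}\right),\qquad \tau:=\min\left\{\sqrt{K+k^{2/(z+2)}},\ \frac1\varepsilon\right\}. \tag{1}
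$$

Each center that is needed to carry the data costs $\varepsilon^{-2}$ points, and each spare center costs $\tau^z$ times as many (see Table 1). Formula (1) follows from two results.

- Theorem 4 gives an upper bound for arbitrary capacity vectors in terms of a quantity we call *mobility*. For balanced clustering it gives $\tilde O(k/\varepsilon^2)$, the size that was conjectured, and refuted, for the unconstrained problem. The proof is a uniform convergence argument over pairs of centers and dual prices.
- Theorem 6 gives a matching lower bound for every $K$. Its queries choose only the locations of the centers, with the capacity held fixed.

We do not claim novelty for the endpoint $K=1$ or for the worst case over all capacity vectors. Appendix A contains the proofs, and Appendix B credits the techniques they use.

**Notations.** Throughout, $z\in[1,2]$ and $\varepsilon\in(0,1/10]$. We write $|\cdot|$ for the Euclidean norm, $d(x,A)$ for the distance to a set, $W_z$ for the Wasserstein distance, and $Qf:=\int f\,dQ$. The symbols $\lesssim,\gtrsim$ and $O(\cdot)$ hide absolute constants. Tildes also hide powers of $L:=\log(k/\varepsilon)$.

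*Table 1: Optimal coreset size multiplied by $\varepsilon^2$, up to logarithmic factors.*

| Capacity $1/K$ | $k$-median | $k$-means |
|---|---|---|
| $1\le K\le k^{2/(z+2)}$ | $k\min\{k^{1/3},\varepsilon^{-1}\}$ | $k\min\{k^{1/2},\varepsilon^{-2}\}$ |
| $k^{2/(z+2)}\le K\le k/2$ | $k\min\{\sqrt K,\varepsilon^{-1}\}$ | $k\min\{K,\varepsilon^{-2}\}$ |
| $K=k-q$, $\ q\le k/2$ | $k+q\min\{\sqrt k,\varepsilon^{-1}\}$ | $k+q\min\{k,\varepsilon^{-2}\}$ |
| $K=k$ (balanced) | $k$ | $k$ |

## 2 Objectives for capacitated clustering

A *dataset* is a finitely supported probability measure $P$ on a Euclidean space of any dimension. A *capacity vector* is a vector $u\in\mathbb R_+^k$ with $\sum_iu_i\ge1$. Its admissible loads form the set

$$\mathcal H(u):=\Big\{h\in\mathbb R^k:\ 0\le h_i\le u_i,\ \sum\nolimits_ih_i=1\Big\}.$$

**Definition 1 (Cost and coreset).** The cost of centers $C=(c_1,\dots,c_k)$, which may coincide, is

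$$\mathrm{cost}_u(P,C):=\min_{h\in\mathcal H(u)}W_z^z\Big(P,\sum\nolimits_ih_i\delta_{c_i}\Big).$$

An *$\varepsilon$-coreset for $u$* is a probability measure $S$ on the support of $P$ with $\mathrm{cost}_u(S,C)\in(1\pm\varepsilon)\,\mathrm{cost}_u(P,C)$ for all $C$. Its size is its number of atoms.

Uniform capacities correspond to $u_i=1/K$. For $n$ unweighted points and an integer limit of $U$ points per center, we have $K=n/U$, and the optimal assignment of $P$ can be taken integral. If $\sum_iu_i=1$, the cluster sizes are prescribed exactly.

### 2.1 Dual form: centers with prices

The cost is not an expectation under the data. However, linear programming duality gives, for any dataset $Q$,

$$
\mathrm{cost}_u(Q,C)=\max_{\lambda\in\mathbb R_+^k}\big\{Qf_{C,\lambda}-\langle\lambda,u\rangle\big\},\qquad f_{C,\lambda}(x):=\min_i\big\{|x-c_i|^z+\lambda_i\big\}. \tag{2}
$$

We call $\lambda_i$ the *price* of center $i$. An admissible assignment and a price vector are both optimal exactly when complementary slackness holds: each point is sent only to minimizers in $f_{C,\lambda}$, and each center with a positive price is full. If $\lambda$ is optimal for $P$, then (2) implies

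$$
\mathrm{cost}_u(S,C)-\mathrm{cost}_u(P,C)\ge(S-P)f_{C,\lambda}. \tag{3}
$$

We use $f$ for both the pair $(C,\lambda)$ and its function, and call it a *priced loss*. Let $D_f(x)$ be the distance from $x$ to the nearest center attaining the minimum in $f(x)$.

### 2.2 Complexity of capacities: saturation and mobility

The hard queries of [12] place many centers far from the data, each serving very little mass. Tight capacities make such queries expensive. The next definition measures this effect.

**Definition 2 (Saturation and mobility).** Let $\mathrm{sat}(u)$ be the largest number of centers whose capacities sum to at most $1$. For $\tau\ge1$, let

$$\mathrm{mob}_\tau(u):=\max\Big\{\sum\nolimits_iy_i:\ y\in[0,\tau^z]^k,\ \ \langle h,y\rangle\le1\text{ for some }h\in\mathcal H(u)\Big\}.$$

One should read $y_i$ as the $z$-th power of the displacement of center $i$. Mobility is then the largest total displacement that a unit of cost can buy (see Appendix A.1 for the proof of the following bounds).

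**Proposition 1 (Mobility bounds).** *We have $k\le\mathrm{mob}_\tau(u)\le k\tau^z$, and $\mathrm{mob}_{a\tau}(u)\le a^z\,\mathrm{mob}_\tau(u)$ for $a\ge1$. Moreover:*

- *If $u_i=1/K$ for all $i$, then $\mathrm{sat}(u)\le K$ and $\mathrm{mob}_\tau(u)\le K+(k-K)\tau^z$.*
- *If $\sum_iu_i=1$ and $u_i\ge\beta/k$ for all $i$, then $\mathrm{mob}_\tau(u)\le k/\beta$.*

## 3 Size guarantees for capacitated coresets

### 3.1 Upper bound via uniform convergence of priced losses

Fix $K\in[1,k]$, let $\tau$ be as in (1), and fix $\Lambda\in[k,k\tau^z]$. Put $m:=\lceil\Lambda L/\varepsilon^2\rceil$.

Let $A=\{a_j\}$ be a constant-factor approximate solution of the *unconstrained* problem, with at most $k$ points. We call these points *anchors*, and write $r(x):=d(x,A)$. If $Pr^z=0$, then $P$ has at most $k$ atoms and is its own coreset. Otherwise we rescale so that $Pr^z=1$. Then $\mathrm{cost}_u(P,C)\gtrsim1$ for all $u$ and $C$.

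Partition the data into nearest-anchor clusters $V_j$, discarding anchors with empty clusters. Define

$$p_j:=P(V_j),\qquad\omega_j:=P(r^z\mathbf 1_{V_j})+p_j+\frac1k,\qquad\bar r_j:=\Big(\frac{2\omega_j}{p_j}\Big)^{1/z},\qquad m_j:=\lceil m\omega_j\rceil.$$

Note that $\bar r_j\ge1$, $\sum_j\omega_j\le3$ and $\sum_jm_j\le4m$. Let $O_j:=\{x\in V_j:r(x)>\bar r_j\}$ be the outer part of the cluster, and let $\kappa_j:=P(r^z\mathbf 1_{O_j})$.

For each $j$, repeat the following $m_j$ times, with all draws independent. Draw $Y$ from $P$ conditioned on $V_j\setminus O_j$, draw $X$ from $r^z\mathbf 1_{O_j}P/\kappa_j$, and form

$$\mu:=\frac{v\,\delta_X+(p_j-v)\,\delta_Y}{m_j},\qquad v:=\frac{\kappa_j}{r(X)^z}\le\frac{p_j}2.$$

If $O_j$ is empty, omit $X$ and set $v=0$. Let $S=\sum_l\mu_l$ be the sum of all these measures. It has at most $8m$ atoms. Since $\mathbb E[v\delta_X]=\mathbf 1_{O_j}P$, we have

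$$
\mathbb ES=P,\qquad S(V_j)=p_j,\qquad Sr^z\le\sum\nolimits_j(\kappa_j+2\omega_j)\le7. \tag{4}
$$

Let $\mathcal F$ be the class of priced losses with at most $K$ nonzero prices. For $f\in\mathcal F$, let $B(f)$ be the smallest positive integer $B$ such that

$$
\sum_i\min\Big\{\frac{d(c_i,A)^z}{B},\ \tau^z\Big\}\le\Lambda,\qquad\sum_j\Big(\frac{d(a_j,C)}{\bar r_j}\Big)^z\le kB. \tag{5}
$$

The first condition says that few centers are far from the anchors. The second says that few anchors are far from the centers. Both follow from a bound on the cost (see Appendix A.2 for the proof).

**Lemma 2 (Localization).** *Suppose that $\mathrm{sat}(u)\le K$ and $\mathrm{mob}_\tau(u)\le\Lambda$. Let $Q$ be a mixture of $P$ and $S$, let $\Phi=\mathrm{cost}_u(Q,C)$, and let $f=f_{C,\lambda}$ with $\lambda$ optimal in (2). Then $f\in\mathcal F$, $\ QD_f^z\le\Phi$, and $B(f)\le2\Phi+15$.*

The main step is a deviation bound that scales with these quantities (see Appendix A.3 for the proof).

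**Lemma 3 (Uniform convergence).** *With probability at least $0.9$, every $f\in\mathcal F$ satisfies*

$$|(S-P)f|\lesssim\varepsilon\log(1/\varepsilon)\,\big(B(f)+(S+P)D_f^z\big).$$

Prices that are optimal for $P$ control only $PD_f^z$, and prices that are optimal for $S$ control only $SD_f^z$. Prices that are optimal for a proper mixture control both. We therefore integrate Lemma 3 along the segment from $P$ to $S$ (see Appendix A.4).

**Theorem 4 (Upper bound).** *Let $K\in[1,k]$ and $\Lambda\in[k,k\tau^z]$. Every dataset has a weighted subset of size*

$$O\big(\Lambda\,\varepsilon^{-2}\log(k/\varepsilon)\log^8(1/\varepsilon)\big)$$

*that is an $\varepsilon$-coreset simultaneously for all $u$ with $\mathrm{sat}(u)\le K$ and $\mathrm{mob}_\tau(u)\le\Lambda$. The sampling procedure above, with $m$ of this order, produces one with probability at least $0.9$.*

Proposition 1 now gives the following special cases. For the second, take $K=k$ and $\Lambda=\min\{k/\beta,k\tau^z\}$.

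**Corollary 5.** *For the uniform capacity $1/K$, the size in (1) suffices. In addition, for $\beta\in(0,1]$, a single coreset of size $\tilde O(k/(\beta\varepsilon^2))$ preserves $W_z^z(P,\sum_ih_i\delta_{c_i})$ for all $C$ and all probability vectors $h$ with $\min_ih_i\ge\beta/k$.*

Exact balance is thus not needed for the size $\tilde O(k/\varepsilon^2)$. It is enough to require that each cluster have a constant fraction of the average size.

### 3.2 Lower bound via overfull clusters

The upper bound is tight for every uniform capacity (see Appendix A.5 for the proof).

**Theorem 6 (Lower bound).** *For every $k\ge1$ and $K\in[1,k]$, there is a dataset for which every $\varepsilon$-coreset for the uniform capacity $1/K$ has size*

$$\gtrsim\frac k{\varepsilon^2}+\frac{(k-K)\,\tau^z}{\varepsilon^2\log^8(1/\varepsilon)}.$$

The main construction uses $t^2$ clusters, each exceeding the capacity by a fraction of order $t^{-z}$. The excess can travel a distance $t$ without changing the order of the cost. A spare center at that distance can then test a small piece of all $t^2$ clusters at once.

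For example, consider $k$-means with $\varepsilon\le k^{-1/2}$. Up to logarithms, the optimal size is $k^{3/2}/\varepsilon^2$ without constraints. It is $k^2/\varepsilon^2$ if clusters may have twice the average size, and $k/\varepsilon^2$ if they must have exactly the average size.

## 4 Summary and future directions

We have (a) shown that balanced $k$-median and $k$-means have coresets of size $\tilde\Theta(k/\varepsilon^2)$, (b) determined the optimal size for every uniform capacity up to logarithms, and (c) bounded the size for arbitrary capacities by their mobility. We have not shown that the mobility bound is tight for nonuniform capacities. The exact logarithmic factors and the case $z>2$ also remain open.

## A Omitted proofs

### A.1 Proof of Proposition 1

The all-ones vector is feasible in Definition 2, and each $y_i$ is at most $\tau^z$. If $y$ is feasible for $a\tau$, then $y/a^z$ is feasible for $\tau$. For uniform capacities, $\mathrm{sat}(u)=\lfloor K\rfloor$, and the numbers $1-Kh_i$ are nonnegative with sum $k-K$. Hence

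$$\sum_iy_i=K\langle h,y\rangle+\sum_i(1-Kh_i)y_i\le K+(k-K)\tau^z.$$

In the last case $\mathcal H(u)=\{u\}$, so $(\beta/k)\sum_iy_i\le\langle u,y\rangle\le1$. ∎

### A.2 Proof of Lemma 2

Take an optimal assignment of $Q$, with loads $h$. By complementary slackness, at most $\mathrm{sat}(u)\le K$ prices are positive, and each point $x$ travels at least $D_f(x)$. This proves the first two claims.

By (4), $Qr^z\le7$ and $Q(V_j)=p_j$. Integrating $d(c_i,A)^z\le2|x-c_i|^z+2r(x)^z$ over the assignment gives $\sum_ih_id(c_i,A)^z\le2\Phi+14$. So for $B=\lceil2\Phi+14\rceil$, the vector $y_i=\min\{d(c_i,A)^z/B,\tau^z\}$ is feasible in Definition 2. This gives the first condition in (5).

For $x\in V_j$ we have $d(a_j,C)^z\le2r(x)^z+2d(x,C)^z$. Since $\bar r_j^z\ge2/(kp_j)$,

$$\sum_j\Big(\frac{d(a_j,C)}{\bar r_j}\Big)^z\le\frac k2\sum_jp_j\,d(a_j,C)^z\le k(7+\Phi)\le kB.\qquad∎$$

### A.3 Proof of Lemma 3

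A *system of pairs* is a list of at most $4m$ tuples $(x_l,y_l,r_l,w_l)$ with two properties:

- For some $j=j(l)$, both $x_l$ and $y_l$ lie within distance $r_l$ of $a_j$, and $r_l\ge\bar r_j$.
- The weights satisfy $0\le w_l\le2/m$. In particular, $\sum_lw_l\le8$.

For a priced loss $f$, define

$$\nabla_lf:=\frac{f(x_l)-f(y_l)}{r_l^z},\qquad t_l(f):=\Big\lceil\max\Big\{1,\frac{D_f(x_l)}{r_l},\frac{D_f(y_l)}{r_l}\Big\}\Big\rceil,\qquad E_f:=\sum_lw_l\,t_l(f)^z.$$

If $c$ is the nearest minimizing center at $y_l$, then

$$f(x_l)-f(y_l)\le|x_l-c|^z-|y_l-c|^z\le2zr_l\big((t_l(f)+2)r_l\big)^{z-1}.$$

By symmetry,

$$
|\nabla_lf|\le12\,t_l(f)^{z-1}. \tag{6}
$$

We need the following entropy estimate, proved in Appendix A.6.

**Lemma 7.** *Fix a system of pairs, an integer $B\ge1$, and $s\in[1,4/\varepsilon^2]$. The class $\mathcal F_B:=\{f\in\mathcal F:B(f)=B\}$ can be partitioned into $\exp(O(sB\Lambda L))$ cells with the following property. If $f,f'$ share a cell and $T:=\max\{t_l(f),t_l(f')\}\le1/\varepsilon$, then*

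$$|\nabla_lf-\nabla_lf'|\lesssim T^{z/2}/\sqrt s.$$

**Chaining.** Let $\sigma_l$ be independent uniform signs. We claim that, with probability at least $1-\varepsilon^2$,

$$
\Big|\sum_l\sigma_lw_l\nabla_lf\Big|\lesssim\varepsilon\log(1/\varepsilon)\,(B(f)+E_f)\qquad\text{for all }f\in\mathcal F. \tag{7}
$$

Let $N=\lceil\log_2(1/\varepsilon)\rceil$. For each $B$ and each $n\in\{1,\dots,N\}$, take the partition from Lemma 7 with $s=4^n$. In each cell, and separately for each $l$, choose a representative minimizing the integer $t_l$.

For $f\in\mathcal F_B$, let $g^n_l$ be the value of $\nabla_l$ at the $l$-th representative of its level-$n$ cell, and let $g^0=0$. The vector $g^n$ depends only on the cell. Write $t_l=t_l(f)$. By (6), Lemma 7, and $z-1\le z/2$, we have for $0\le n\le N$

$$
|\nabla_lf-g_l^n|\lesssim\begin{cases}2^{-n}\,t_l^{z/2}&\text{if }t_l\le1/\varepsilon,\\ t_l^{z-1}\le\varepsilon t_l^z&\text{if }t_l>1/\varepsilon.\end{cases} \tag{8}
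$$

For a vector $\xi$ and $\theta>0$, define

$$\|\xi\|_{(\theta)}:=\min_I\Big\{\sum_{l\in I}|\xi_l|+\theta\Big(\sum_{l\notin I}\xi_l^2\Big)^{1/2}\Big\}.$$

Hoeffding's inequality, applied outside a minimizing set $I$, gives $\Pr[|\langle\sigma,\xi\rangle|>\|\xi\|_{(\theta)}]\le2e^{-\theta^2/2}$.

As $f$ ranges over $\mathcal F_B$, the increment $\xi=(w_l(g_l^n-g_l^{n-1}))_l$ takes $\exp(O(4^nB\Lambda L))$ values. Let $\theta^2$ be a large enough constant times $4^nB\Lambda L$. A union bound then gives $|\langle\sigma,\xi\rangle|\le\|\xi\|_{(\theta)}$ for all increments, all $n$ and all $B$, except with probability at most $2\sum_{n,B\ge1}\varepsilon^{4^nB}\le\varepsilon^2$.

Given $f$, choose $I=\{l:t_l>1/\varepsilon\}$. By (8), $w_l\le2/m$ and $m\ge\Lambda L/\varepsilon^2$,

$$\|\xi\|_{(\theta)}\lesssim\varepsilon E_f+\sqrt{B\Lambda LE_f/m}\lesssim\varepsilon(B+E_f).$$

Also, (8) gives $\sum_lw_l|\nabla_lf-g_l^N|\lesssim\varepsilon E_f$. Summing over the $N$ levels proves (7).

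**Symmetrization.** Let $\eta$ be a large constant times $\varepsilon\log(1/\varepsilon)$, and put

$$Z:=\sup_{f\in\mathcal F}\big[\,|(S-P)f|-\eta\,(B(f)+(S+P)D_f^z)\big]_+.$$

Let $S'=\sum_l\mu'_l$ be an independent copy of $S$. Exchanging $\mu_l$ with $\mu_l'$ changes neither their joint law nor $S+S'$. Since $P=\mathbb ES'$, Jensen's inequality gives

$$
\mathbb EZ\le\mathbb E\sup_{f\in\mathcal F}\Big[\,\Big|\sum_l\sigma_l(\mu_l-\mu'_l)f\Big|-\eta\,(B(f)+(S+S')D_f^z)\Big]_+. \tag{9}
$$

Condition on the draws. For a draw from cluster $j$,

$$\mu_l-\mu_l'=\frac v{m_j}(\delta_X-\delta_Y)+\frac{p_j}{m_j}(\delta_Y-\delta_{Y'})+\frac{v'}{m_j}(\delta_{Y'}-\delta_{X'}).$$

Omit terms with coefficient zero. Give the three terms the radii $r(X)$, $\bar r_j$, $r(X')$ and the weights $\kappa_j/m_j$, $2\omega_j/m_j$, $\kappa_j/m_j$, respectively. This defines three systems of pairs, and the signed sum in (9) is the sum of the three corresponding sums in (7).

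In each system, $w_lr_l^{-z}(\delta_{x_l}+\delta_{y_l})\le2(\mu_l+\mu_l')$, because $v,v'\le p_j/2$. Since $t_l^z\le4+4r_l^{-z}(D_f(x_l)^z+D_f(y_l)^z)$, it follows that

$$E_f\le32+8(S+S')D_f^z.$$

Recall that $B(f)\ge1$. So the supremum in (9) vanishes when (7) holds for all three systems, which happens with probability at least $1-3\varepsilon^2$. For arbitrary signs, (6) and $t^{z-1}\le\varepsilon t^z+1/\varepsilon$ show that the supremum is $O(1/\varepsilon)$. Thus $\mathbb EZ\lesssim\varepsilon$, and Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 4

Work on the event of Lemma 3, which does not depend on $u$. Fix $C$ and a capacity vector $u$ as in the theorem. For $\theta\in[0,1]$, put $Q_\theta=(1-\theta)P+\theta S$ and $\Phi(\theta)=\mathrm{cost}_u(Q_\theta,C)$.

Transporting both $P$ and $S$ to $\sum_jp_j\delta_{a_j}$ and using (4) gives $W_z(P,S)\le8$. Hence $W_z(Q_\theta,Q_{\theta'})\le8|\theta-\theta'|^{1/z}$. By Definition 1, $\mathrm{cost}_u(\cdot,C)^{1/z}$ is $1$-Lipschitz in $W_z$. As $\Phi(0)\gtrsim1$, we obtain

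$$
\Phi(\theta)\lesssim\Phi(0),\qquad|\Phi(\theta)-\Phi(\theta')|\lesssim|\theta-\theta'|^{1/z}\,\Phi(0). \tag{10}
$$

By (2), $\Phi$ is convex. If $f_\theta$ is an optimal priced loss for $Q_\theta$, then $(S-P)f_\theta$ is a subgradient of $\Phi$ at $\theta$. Since $S+P\le Q_\theta/\min\{\theta,1-\theta\}$, Lemmas 2 and 3 give, for almost every $\theta$,

$$|\Phi'(\theta)|\lesssim\frac{\varepsilon\log(1/\varepsilon)\,\Phi(0)}{\min\{\theta,1-\theta\}}.$$

Integrate this over $[\varepsilon^2,1-\varepsilon^2]$, and use (10) on the two remaining intervals. The result is

$$|\Phi(1)-\Phi(0)|\lesssim\varepsilon\log^2(1/\varepsilon)\,\Phi(0).$$

Finally, run the construction with $\varepsilon'=c\,\varepsilon/\log^2(1/\varepsilon)$ for a small constant $c$, so that the relative error is at most $\varepsilon$. The new threshold satisfies $\tau\le\tau'\le(\varepsilon/\varepsilon')\tau$. By Proposition 1, we may use $\Lambda'=(\tau'/\tau)^z\Lambda$. The resulting size is $O(\Lambda\varepsilon^{-2}L\log^8(1/\varepsilon))$. ∎

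### A.5 Proof of Theorem 6

It suffices to prove each of the two terms separately.

**The first term.** Let $n=\lfloor1/(100\varepsilon^2)\rfloor$. Let $P$ be uniform on the points $a_j+e_i$, for $j\le k$ and $i\le n$, where the $e_i$ are standard basis vectors and the $a_j$ are far apart. Suppose that $S$ omits at least half of the points.

Put $c_j=a_j+\theta_j/\sqrt n$, where $\theta_{ji}=1$ if $a_j+e_i$ is omitted and $\theta_{ji}=-1$ otherwise. The nearest-center assignment of $P$ has loads $1/k$, so zero prices are optimal, and the cost is at most $4$. The loss is $(2-2/\sqrt n)^{z/2}$ on omitted points and $(2+2/\sqrt n)^{z/2}$ on the others. These values differ by at least $1/\sqrt n$. By (3), the relative error of $S$ is at least $1/(8\sqrt n)>\varepsilon$. So a coreset needs more than $kn/2$ points.

**Setup for the second term.** Write $q=k-K$. We may assume that $q\tau^z>4\cdot4000^2k$, since otherwise the first term suffices. Then $t:=\lfloor\tau/2000\rfloor$ satisfies $t\ge\tau/4000\ge1$ and $qt^z\ge4k$. We use the following gadget, constructed in Appendix A.7.

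**Lemma 8.** *Let $n\ge1$ be a power of two, $D=2\log_2n$ and $\gamma=(D+1)^{-3}$. There are distinct unit vectors $\phi_x$, $x\in[n]$, and a random partition $(H_0,\dots,H_D)$ of $[n]$, with empty parts allowed, such that:*

1. *For each part $H_b$ there is a vector $\psi_b$ with $|\psi_b|\le1$ such that $\langle\psi_b,\phi_x\rangle$ equals $0$ for $x\in H_b$ and is at least $\gamma$ otherwise.*
2. *For every $\xi\in\mathbb R^n$, we have $\mathbb E\sum_b|\xi(H_b)|\ge\|\xi\|_2/\sqrt3$, where $\xi(H):=\sum_{x\in H}\xi_x$.*

Let $n$ be the largest power of two satisfying

$$
1400\,t\,(D+1)^4\sqrt n\;\varepsilon<1. \tag{11}
$$

The value $n=1$ qualifies, and maximality gives $n\gtrsim(t\varepsilon)^{-2}\log^{-8}(1/\varepsilon)$.

Put $J=t^2$ and $G=3\lceil t^z\rceil\le6t^z$. An integer $F\ge q/2$ will be chosen below. In a product of four orthogonal spaces, let $\mathcal X$ consist of the points

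$$(te_j,\ e_{i,g},\ \phi_x,\ 0),\qquad j\in[J],\ i\in[F],\ g\in[G],\ x\in[n].$$

We call $j$ the *cluster*, $g$ the *layer*, and $(j,i,g)$ the *gadget* of such a point. The number of points is

$$|\mathcal X|=JFGn\gtrsim q\tau^z\varepsilon^{-2}\log^{-8}(1/\varepsilon).$$

The dataset $P$ will give equal weight to these points. Suppose that $S$ omits at least half of them, and let $\xi=P-S$. We show that $S$ is not an $\varepsilon$-coreset.

Define $\rho^2=5t^2-4t+2$ and $\rho_+^2=\rho^2+2\gamma t$. Then $t^2+2\le\rho_+^2\le5t^2$. By concavity of $y\mapsto y^{z/2}$,

$$\Delta:=\rho_+^z-\rho^z\ge z\gamma t\,\rho_+^{z-2}\ge\gamma t^{z-1}/3.$$

Our queries use three kinds of centers.

- The *home center* $(te_j,0,0,0)$ is at distance $\sqrt2$ from the points of cluster $j$, and farther from all other points.
- The *overflow center* $(0,0,0,(\rho_+^2-t^2-2)^{1/2})$ is at distance $\rho_+$ from every point.
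- For $U\subseteq[J]$, a *probe* is $(\mathbf 1_U,\ te_{i,g},\ -t\psi_b,\ *)$, with the last coordinate chosen to make its norm $2t$. Its *targets* are the points of the gadgets $(j,i,g)$, $j\in U$, with $x\in H_b$. Its inner product is $2t$ with each target and at most $2t-\gamma t$ with each other point. So it is at distance $\rho$ from its targets, and at least $\rho_+$ from the rest.

Draw the partition of Lemma 8, a uniform $b\in\{0,\dots,D\}$ and a uniform layer $g$, independently. For each $i\in[F]$, use the probe whose set $U$ contains those $j$ for which the part $H_b$ of gadget $(j,i,g)$ has positive $\xi$-mass. Let $R$ be the union of the targets, and put $\zeta=1/(2G(D+1))$.

Using $[a]_+=(a+|a|)/2$ and Lemma 8,

$$\mathbb E\,\xi(R)\ge\zeta\,\xi(\mathcal X)+\frac\zeta{\sqrt3}\sum_{\text{gadgets}}\|\xi|_{\text{gadget}}\|_2.$$

A gadget with $n'$ omitted points contributes at least $\sqrt{n'}\ge n'/\sqrt n$ times the weight of one point. The last sum is therefore at least $P(\mathcal X)/(2\sqrt n)$. Together with (11), this gives

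$$
\Delta\cdot\mathbb E\big[\xi(R)-\zeta\,\xi(\mathcal X)\big]\ge\frac{P(\mathcal X)}{72\sqrt3\;t\,(D+1)^4\sqrt n}>11\,\varepsilon P(\mathcal X). \tag{12}
$$

In each of two cases, we now complete the probes to $k$ centers whose cost on $P$ is at most $11P(\mathcal X)$. We also give prices, optimal for $P$, for which $\mathbb E(S-P)f$ equals the left side of (12). By (3), some query then has relative error greater than $\varepsilon$.

**Case ($K\ge3J$).** Let $F=\lfloor q\rfloor$. Since $q\ge4K/t^z\ge12t^{2-z}$, we have $F\ge q/2\ge6t^{2-z}$. Put

$$k_0=\lfloor K-J-2J/G\rfloor\ge1,\qquad M=K-k_0.$$

Then $2J/G\le M-J<2J/G+1$, and in particular $M\le3J$. Give $\mathcal X$ total mass $M/K$. Place the remaining mass $k_0/K$ on one atom, far from $\mathcal X$ and from all the centers described above.

The query consists of:

- $k_0$ centers on the distant atom, with price $\rho_+^z-\zeta\Delta$;
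- the $J$ home centers, with price $\rho_+^z-2^{z/2}$;
- $\lceil M-J\rceil$ copies of the overflow center and the $F$ probes, with price zero.

All prices are nonnegative, and there are $\lceil K\rceil+\lfloor q\rfloor=k$ centers.

Assign the distant atom to its own centers, which it fills exactly. Send the targets to their probes, so that each probe has load at most $M/(KFG)\le1/K$. Each cluster has remaining mass at least $(1+2/G)(1-1/G)/K\ge1/K$, so it can fill its home center. The rest has mass at most $(M-J)/K$ and goes to the overflow centers.

The priced loss equals $\rho_+^z-\Delta\mathbf 1_R$ on $\mathcal X$ and $\rho_+^z-\zeta\Delta$ on the distant atom. Every point is sent to a minimizer, and every center with a positive price is full. So the prices are optimal. Since $\xi$ has total mass zero,

$$(S-P)f=\Delta\,\big[\xi(R)-\zeta\,\xi(\mathcal X)\big].$$

The cost is at most $\big(2J+5t^z(2J/G+1)\big)/K\le11J/K\le11P(\mathcal X)$, as required.

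**Case ($K<3J$).** From $2000^2t^2\le K+k^{2/(z+2)}$ we get $t^2\le10^{-6}k^{2/(z+2)}$. Hence $JG\le6t^{z+2}\le k/2$. Let $F=k-JG$, so that $F\ge k/2\ge\max\{J,q/2\}$.

Translate the $G$ layers far apart from one another, and let $P$ be uniform on the translated set, which we still call $\mathcal X$. In the chosen layer $g$, place the $F$ probes and $J$ copies of the overflow center. In each other layer, place the $J$ home centers. Centers are translated with their layer.

Send the targets to their probes. In layer $g$, send the rest of each cluster to its own copy of the overflow center. Send all other points to their home centers. This is a nearest-center assignment with loads at most $1/(JG)<1/K$, so zero prices are optimal. Its cost is at most $2+5t^z/G\le11$.

The loss is $2^{z/2}$ outside layer $g$ and $\rho_+^z-\Delta\mathbf 1_R$ on layer $g$. Thus the average of $f+\Delta\mathbf 1_R$ over $g$ is a constant function. It follows that $\mathbb E(S-P)f=\Delta\,\mathbb E\,\xi(R)$. This is the left side of (12), because $\xi(\mathcal X)=0$. ∎

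### A.6 Proof of Lemma 7

Let $V$ consist of the anchors and all points $x_l,y_l$. Since $\Lambda\le k/\varepsilon^2$, we have $\log|V|=O(L)$. We give each $f\in\mathcal F_B$ a label, and take the cells to be the sets with equal labels.

**Labels for numbers.** Let $\Theta$ contain all numbers $i\varepsilon^3\varrho$, where $\varrho\in\{r_l,r_l^z\}$ for some $l$ and $i$ is an integer with $|i|\le100/\varepsilon^5$. Then $\log|\Theta|=O(L)$. Two reals *agree* if they exceed exactly the same elements of $\Theta$. Each agreement class is an interval, so the following holds.

$(*)$ *If two reals agree and the closed interval between them meets $[-99\varrho/\varepsilon^2,\,99\varrho/\varepsilon^2]$, where $\varrho\in\{r_l,r_l^z\}$, then they differ by at most $\varepsilon^3\varrho$.*

**Labels for points.** We use the dual Sudakov inequality [13, Section 3.3] in the following form. For any $M$ unit vectors $e_1,\dots,e_M$ and any $\delta\in(0,1]$, the Euclidean unit ball can be partitioned into $\exp(O(\delta^{-2}\log(2M)))$ parts of diameter at most $\delta$ in the seminorm $\max_i|\langle e_i,\cdot\rangle|$. We apply it to the vectors $(x-b)/|x-b|$ for distinct $x,b\in V$.

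The *$\delta$-label* of a point $c$ records its nearest point $v\in V$, the agreement class of $|c-v|$, and the part containing $(c-v)/|c-v|$. The last vector is read as $0$ if $c=v$. There are $\exp(O(L/\delta^2))$ such labels.

Suppose that $c,c'$ have the same $\delta$-label. Let $x\in\{x_l,y_l\}$ and $r=r_l$, and assume $|x-c|\le r/\varepsilon$. We claim that

$$
\big||x-c|-|x-c'|\big|\le4\delta|c-v|+4\varepsilon r. \tag{13}
$$

We also claim that, if $b\in V$ satisfies $|x-b|\le3r/\varepsilon$ and the numbers $|b-c|,|b-c'|$ agree, then

$$
\big||x-c|-|x-c'|\big|\le2\delta|x-b|+4\varepsilon r. \tag{14}
$$

To prove these, note that $|c-v|\le|x-c|\le r/\varepsilon$ and $|b-c|\le4r/\varepsilon$. By $(*)$, replacing $c$ with $c'$ changes each of $|c-v|$ and $|b-c|$ by at most $\varepsilon^3r$. Since the directions of $c-v$ and $c'-v$ lie in the same part,

$$|\langle x-b,c-c'\rangle|\le|x-b|\,(\delta|c-v|+\varepsilon^3r).$$

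The identity $|x-c|^2-|x-c'|^2=|b-c|^2-|b-c'|^2-2\langle x-b,c-c'\rangle$ then gives

$$\big||x-c|^2-|x-c'|^2\big|\le2\delta\,|x-b|\,|c-v|+15\varepsilon^2r^2.$$

For nonnegative numbers, $|\alpha^2-\beta^2|\le\alpha E_1+E_2^2$ implies $|\alpha-\beta|\le E_1+E_2$. With $|c-v|\le|x-c|$, this yields (14). Taking $b=v$ and using $|x-v|\le2|x-c|$ yields (13).

**Labels for priced losses.** Put $\bar\tau=B^{1/z}\tau$. The label of $f=(C,\lambda)\in\mathcal F_B$ has four components.

1. The integers $n_i=1+\lfloor\min\{d(c_i,A),\bar\tau\}^z\rfloor$. By (5), their sum is at most $k+B\Lambda\le2B\Lambda$. So there are at most $2^{2B\Lambda}$ possibilities. Call $i$ *remote* if $n_i>\bar\tau^z$. At most $2\Lambda/\tau^z$ indices are remote.

2. The $\delta_i$-label of each $c_i$, where $\delta_i=(sn_i)^{-1/2}$. Given the $n_i$, there are $\exp(O(sB\Lambda L))$ possibilities.

3. The agreement classes of all differences $\lambda_i-\lambda_{i'}$. These are determined by the face containing $\lambda$ in an arrangement of at most $k^2|\Theta|$ hyperplanes in $\mathbb R^k$. There are at most $(2k^2|\Theta|+1)^k=\exp(O(kL))$ possibilities.

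4. This component is present only if $\tau<1/\varepsilon$ and $s>\tau^{2-z}$. Let $A_f\subseteq A$ contain every $a_j$ with $d(a_j,C)>\bar\tau\bar r_j$, together with a nearest anchor of each center with a positive price. By (5) and (1),
$$|A_f|\le k/\tau^z+K\le k^{2/(z+2)}+K=\tau^2.$$
Record $A_f$, and the agreement class of $|b-c_i|$ for each $b\in A_f$ and each remote $i$. There are at most $2^k\exp(O(\Lambda\tau^{2-z}L))\le\exp(O(s\Lambda L))$ possibilities.

The total number of labels is $\exp(O(sB\Lambda L))$.

**Comparing distances.** Let $f,f'$ have the same label. Fix $l$ with $T\le1/\varepsilon$, and write $r=r_l\ge1$ and $j=j(l)$.

If $T>3\bar\tau$ and $s\le\tau^{2-z}$, then $T^{z-1}\le T^{z/2}/\sqrt s$, and the conclusion follows from (6). We exclude this case from now on.

Let $x\in\{x_l,y_l\}$, and let $i$ satisfy $\min\{|x-c_i|,|x-c_i'|\}\le Tr$. We show that

$$
\big||x-c_i|-|x-c'_i|\big|\lesssim r\,T^{1-z/2}/\sqrt s. \tag{15}
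$$

By symmetry, assume $|x-c_i|\le Tr$. The term $4\varepsilon r$ in (13) and (14) is small enough, because $\varepsilon\le2/\sqrt s$. There are three cases.

- *The index $i$ is not remote.* Then $d:=d(c_i,A)$ satisfies $d^z<n_i$ and $|c_i-v|\le d\le2Tr$. Hence
$$\delta_i|c_i-v|\le(2Tr)^{1-z/2}/\sqrt s\le2rT^{1-z/2}/\sqrt s,$$
and (13) applies.

- *The index $i$ is remote and $T\le3\bar\tau$.* Then $\delta_i|c_i-v|\le Tr\,\bar\tau^{-z/2}/\sqrt s\le3rT^{1-z/2}/\sqrt s$, and (13) applies.

- *The index $i$ is remote and $T>3\bar\tau$.* Then the fourth component is present. We find $b\in A_f=A_{f'}$ with $|x-b|\le3\bar\tau r$. If $a_j\in A_f$, take $b=a_j$. Otherwise, consider whichever of $f,f'$ has $t_l=T$. It has a center within $\bar\tau r$ of $a_j$. If that center had price zero, the loss at both $x_l$ and $y_l$ would be at most $((\bar\tau+1)r)^z$. As prices are nonnegative, this would force $T\le\lceil\bar\tau+1\rceil\le3\bar\tau$. So its price is positive, and its nearest anchor $b\in A_f$ satisfies $|x-b|\le(2\bar\tau+1)r$. In either case,
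$$\delta_i|x-b|\le3r\,\bar\tau^{1-z/2}/\sqrt s\le3rT^{1-z/2}/\sqrt s,$$
and (14) applies.

This proves (15). By (13), both distances in (15) are at most $6Tr$. Therefore

$$
\big||x-c_i|^z-|x-c'_i|^z\big|\lesssim r^z\,T^{z/2}/\sqrt s. \tag{16}
$$

**Comparing prices.** Write $x=x_l$ and $y=y_l$. Let $i$ index the nearest minimizing center of $f'$ at $x$, and let $i'$ index that of $f$ at $y$. Put $\beta=\lambda_i-\lambda_{i'}$ and $\beta'=\lambda'_i-\lambda'_{i'}$. Then

$$f(x)-f(y)\le|x-c_i|^z-|y-c_{i'}|^z+\beta,$$

$$f'(x)-f'(y)\ge|x-c'_i|^z-|y-c'_{i'}|^z+\beta'.$$

Since $|x-c_i'|\le Tr$ and $|y-c_{i'}|\le Tr$, inequality (16) controls the distance terms. It remains to bound $\beta-\beta'$ from above.

Both $|y-c_i|$ and $|x-c'_{i'}|$ are at most $8Tr$. The optimality of $i'$ and $i$ thus gives

$$\beta\ge-|y-c_i|^z\ge-64r^z/\varepsilon^2,\qquad\beta'\le|x-c'_{i'}|^z\le64r^z/\varepsilon^2.$$

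If $\beta>\beta'$, the interval $[\beta',\beta]$ therefore meets $[-64r^z/\varepsilon^2,64r^z/\varepsilon^2]$. The two numbers agree, so $(*)$ gives $\beta-\beta'\le\varepsilon^3r^z$.

We conclude that $\nabla_lf-\nabla_lf'\lesssim T^{z/2}/\sqrt s$. Exchanging $f$ and $f'$ completes the proof. ∎

### A.7 Proof of Lemma 8

For $n=1$, take $\phi_1=1$, $H_0=\{1\}$ and $\psi_0=0$. Otherwise, identify $[n]$ with $\{(w,w^3):w\in\mathbb F_n\}\subseteq\{0,1\}^D$, using a basis of $\mathbb F_n$ over $\mathbb F_2$. Draw $\theta\in\{0,1\}^D$ uniformly, and let $H_b=\{x:\langle\theta,x\rangle=b\}$, with the inner product taken over the integers.

Put $\tilde x=(1,\mathbf 1-2x)\in\{\pm1\}^{D+1}$ and $\alpha_b=(\|\theta\|_1/2-b,\,-\theta/2)$. Then $\langle\alpha_b,\tilde x\rangle=\langle\theta,x\rangle-b$ and $|\alpha_b|\le D+1$. The vectors

$$\phi_x=\frac{\tilde x\otimes\tilde x}{D+1},\qquad\psi_b=\frac{\alpha_b\otimes\alpha_b}{(D+1)^2}$$

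satisfy $\langle\psi_b,\phi_x\rangle=\gamma(\langle\theta,x\rangle-b)^2$. This proves the first property.

For the second, let $Z=\sum_x\xi_x(-1)^{\langle\theta,x\rangle}$. Then $|Z|\le\sum_b|\xi(H_b)|$ and $\mathbb EZ^2=\|\xi\|_2^2$.

If $w_1+w_2=a\ne0$ in $\mathbb F_n$, then $w_1^3+w_2^3=a^3+aw_1w_2$. So the sum of two distinct elements of our set determines $w_1+w_2$ and $w_1w_2$, and hence the unordered pair. Consequently, four elements sum to zero modulo two only if they coincide in pairs, and $\mathbb EZ^4\le3\|\xi\|_2^4$. For $\xi\ne0$, Hölder's inequality gives

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\|\xi\|_2}{\sqrt3}.\qquad∎$$

## B Related work

**Uniform convergence through dual variables.** Lee, Park and Shin [14] bound the deviation of an optimized certainty equivalent by a uniform deviation over the product of the hypothesis class and a bounded range of dual variables. Lemma 3 uses this product-space reduction with $k$ prices, and the last step of Appendix A.6 plays the role of their range restriction. For capacitated coresets, concentration over dual solutions is due to Prabhu et al. [18], which together with [19] is the closest earlier work. What allows us to go below the unconstrained lower bound is the localization (5). It lets each center be encoded with a precision proportional to the cost of its displacement.

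**Sampling and chaining.** Importance sampling with a correction of cluster masses goes back to Feldman and Langberg [9]. Chaining for clustering coresets was developed in [6, 7, 12]. Describing a center relative to its nearest data point is the device behind terminal embeddings [17]. The symmetrization in (9) follows offset Rademacher complexity [15], and the mixed $\ell_1$–$\ell_2$ tail bound is the elementary half of [16].

**Lower bounds.** The first term of Theorem 6 adapts the simplex instance of [6]. The idea of one distant center testing $t^2$ clusters comes from Huang, Li and Wu [12], and our case $K<3J$ follows their geometry. Lemma 8 combines the BCH construction of four-wise independent signs [1] with the fourth moment method [3].
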